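# Global Convergence of Genetic Algorithms with Bounded Populations: a Maximum Principle Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Eiben, Aarts and van Hee that a time-homogeneous genetic algorithm on a finite search space finds an optimum with probability 1, provided its operators are generous, its selection is conservative and its neighbourhoods are connective. The proof looks at the populations from which failure is most likely and shows that one of them contains an optimum. It applies when populations are sets, or lists of bounded length. For lists that may grow without bound we show that the original statement is false. The same argument then proves that almost surely the algorithm converges or its population size tends to infinity.

## INTRODUCTION

Eiben, Aarts & van Hee (1991), henceforth EAH, introduced an Abstract Genetic Algorithm (AGA) and gave conditions on its components under which it almost surely finds an optimum. This is their Theorem 3. They derive it through two auxiliary theorems on Markov chains, and refer to Aarts, Eiben & van Hee (1989) for details.

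The simplest complete argument known to us has four steps:

1. Follow a path of mutations to an optimum, obtaining a run of positive probability.
2. Choose a length $k$ and a probability $\delta>0$ that serve for all populations.
3. Cut time into blocks, bounding the probability of failure at time $n$ by $(1-\delta)^{\lfloor n/k\rfloor}$.
4. Pass to the limit.

See Rudolph (1998), and Eremeev (2015) for an elementary treatment under uniform bounds on the operators. Quoting the absorption theorem for finite chains only moves steps 2–4 into the reference, cf. Grinstead & Snell (1997, Theorem 11.3). He, He & Yao (2013) finish with a matrix norm and a spectral radius instead. The very short proof recalled by Qian (2026) assumes that every solution can be produced in one step, which EAH do not assume.

We replace the four steps by one identity about a single generation. The proof has no multi-step probabilities, constants, blocks or limiting estimate, and the only probabilistic tool is conditioning on the first step. In exchange, it gives no rate of convergence. The device is the classical maximum principle, which Doyle & Snell (1984, Section 1.1.5) use in this way to show that a random walk on an interval reaches an endpoint. Our contribution is to apply it to the AGA, where the conditions of EAH say directly that the individuals in the maximizing populations form a set closed under taking neighbours.

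EAH state no bound on the population size. A bound is automatic if populations are sets, and some restriction is necessary if they are arbitrary lists. We therefore prove their theorem for bounded populations (Theorem 2), give a counterexample for unbounded ones (Example 1), and prove what holds with no size restriction (Theorem 4).

## 1 THE ABSTRACT GENETIC ALGORITHM

We recall the model of EAH. A function $f:S\to\mathbb R$ is to be minimized over a finite nonempty set $S$ of *individuals*. Its minimizers are the *optima*. Each $s\in S$ has a list $N(s)$ of *neighbours*. A *population* is a nonempty finite list of individuals, and $|x|$ denotes the length of $x$.

In each generation three parameters $\alpha,\beta,\gamma$ are drawn from countable sets $A,B,C$. As in EAH, the drawings are independent, their distributions are the same in every generation, and every value has positive probability. Hence every triple $(\alpha,\beta,\gamma)$ has positive probability. The parameters drive three functions.

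- The *choice function* gives a set $f_c(\alpha,x)$ of parent-lists taken from the population $x$.
- The *production function* gives the set $f_p(\beta,z)$ of children of a parent-list $z$. Each child is a neighbour of a member of $z$.
- The *selection function* gives the survivors $f_s(\gamma,y)\subseteq y$ of the extended population $y$.

The population following $x$ is

$$f_t(\alpha,\beta,\gamma,x)=f_s\Big(\gamma,\;x\cup\bigcup_{z\in f_c(\alpha,x)}f_p(\beta,z)\Big).$$

The union may discard repetitions or keep them. Our proofs apply to both conventions. As in the convergence theorems of EAH, the algorithm is never stopped.

## 2 CONVERGENCE OF THE ABSTRACT GENETIC ALGORITHM

The *evolution* $X_0,X_1,\dots$ is the sequence of populations generated by the AGA. It is a homogeneous Markov chain, because each step uses fresh parameters with the same distribution. Let $p(y,z)$ be its transition probabilities, and write $y\to z$ if $p(y,z)>0$. Thus $y\to f_t(\alpha,\beta,\gamma,y)$ for every triple. Let $succ(x)$ be the set of populations reachable from $x$ by zero or more arrows.

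The evolution from $x$ is *bounded* if $succ(x)$ is finite, that is, if the lengths of its members are bounded. This always holds when populations are sets or lists without repetitions, and when selection keeps at most a fixed number of individuals.

The evolution *converges* if $X_n$ contains an optimum for all sufficiently large $n$. Put

$$q(y)=\mathbb P[\text{the evolution does not converge}\mid X_0=y].$$

For a bounded evolution from $x$, call $y\in succ(x)$ *worst* if it maximizes $q$ over $succ(x)$. Worst populations exist by finiteness.

**Lemma**

If $y$ is worst and $y\to z$, then $z$ is worst.

**Proof**

Deleting $X_0$ does not affect convergence, so conditioning on $X_1$ gives

$$q(y)=\sum_z p(y,z)\,q(z).\tag{1}$$

The left side is the maximum of $q$. An average equals the maximum only if every term of positive weight does. □

The Lemma holds for any homogeneous chain of populations, and it immediately gives the bounded case of Theorem 2 of EAH. An evolution is *monotone* if the least value of $f$ in the population never increases.

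**Theorem 1**

Let the evolution from $x$ be a bounded, monotone, homogeneous Markov chain. Suppose that from every $y\in succ(x)$ some population containing an optimum is reachable. Then the evolution converges with probability 1.

**Proof**

Start at a worst population and follow arrows to a population $z$ containing an optimum. By the Lemma $z$ is worst, and by monotonicity $q(z)=0$. Hence $q(x)=0$. □

We turn to the main theorem, whose proof uses only the Lemma. The conditions of EAH on the components are the following.

The three functions are *generous* if

- for every population $y$ and $s\in y$, some $\alpha$ has $[s]\in f_c(\alpha,y)$;
- for every $s\in S$ and $t\in N(s)$, some $\beta$ has $t\in f_p(\beta,[s])$;
- for every population $y$ and $t\in y$, some $\gamma$ has $t\in f_s(\gamma,y)$.

EAH ask that these events have positive probability. This is equivalent, since every parameter value has positive probability.

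Selection is *conservative* if $f_s(\gamma,y)$ always contains a member of $y$ with least $f$-value. The neighbourhood structure is *connective* if every individual can be reached from every other by steps from an individual to one of its neighbours.

**Theorem 2** (EAH, Theorem 3)

Let the three functions be generous, selection conservative and the neighbourhood structure connective. Then from any initial population $x$ with bounded evolution, the AGA converges with probability 1.

**Proof**

Let $U\neq\emptyset$ be the set of individuals that occur in some worst population. Take $s$ in a worst population $y$, and let $t\in N(s)$. By generosity we can pick $\alpha$ so that $[s]$ is chosen from $y$, then $\beta$ so that $t$ is a child of $[s]$, and then $\gamma$ so that $t$ survives from the resulting extended population. So $t\in f_t(\alpha,\beta,\gamma,y)$, and this population is worst by the Lemma.

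Thus $U$ contains the neighbours of all its members, and connectivity gives $U=S$. In particular, some worst population $z$ contains an optimum. Conservative selection never loses the last optimum, so $q(z)=0$. Hence $q(x)\le q(z)=0$. □

In their Theorem 4, EAH weaken connectivity. They assume only that all individuals can be reached from one individual $\sigma$, and that selection is *$\sigma$-preserving*: $\sigma\in y$ implies $\sigma\in f_s(\gamma,y)$ for all $\gamma$.

**Theorem 3**

Let the three functions be generous, and let selection be conservative and $\sigma$-preserving, where every individual can be reached from $\sigma$ by neighbour steps. If $\sigma\in x$ and the evolution from $x$ is bounded, then it converges with probability 1.

**Proof**

Every member of $succ(x)$ contains $\sigma$, so $\sigma\in U$. As before, $U$ is closed under taking neighbours. Hence $U=S$, and the proof ends as in Theorem 2. □

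The condition $\sigma\in x$ is not stated by EAH, but it cannot simply be dropped. Take $S=\{\sigma,a\}$ with $f(\sigma)<f(a)$, $N(\sigma)=[\sigma,a]$ and $N(a)=[a]$. Let every individual produce all its neighbours, and keep one copy of each individual. All the other conditions hold, yet the evolution from $[a]$ stays at $[a]$.

It remains to consider unbounded evolutions. For these, the conditions of Theorem 2 do not imply convergence.

**Example 1**

Let union be concatenation. Take $S=\{0,1\}$, $f(s)=s$ and $N(0)=N(1)=[0,1]$. Let $B$ and $C$ be singletons, and let $\mathbb P[\alpha=k]=2^{-k}$ for $k\ge1$. The parent-lists are $[0]$, $[1]$ and $[1,1]$. Define

$$f_c(\alpha,y)=\begin{cases}\{[1,1]\}&\text{if $y$ contains at least two 1's and }\alpha\le|y|,\\ \{[s]\mid s\in y\}&\text{otherwise,}\end{cases}$$

$$f_p(\beta,[s])=\{0,1\},\qquad f_p(\beta,[1,1])=\{1\},\qquad f_s(\gamma,y)=y.$$

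The three functions are generous, selection is conservative and the neighbourhood structure is connective.

Start from $X_0=[1,1]$, and let $\alpha_n$ be the parameter applied to $X_n$. If $\alpha_n\le n+2$ for all $n\ge0$, then $X_n$ consists of $n+2$ copies of $1$ for all $n$. This event has probability at least $1-\sum_{n\ge0}2^{-(n+2)}=\tfrac12$. So with probability at least $\tfrac12$ the optimum $0$ never appears. □

Growth to infinity is the only possible obstruction. This could be deduced from the classification of states of a countable chain, but the argument above gives it directly.

**Theorem 4**

Let the three functions be generous, selection conservative and the neighbourhood structure connective. Then from any initial population, with probability 1, the evolution converges or $|X_n|\to\infty$.

**Proof**

Fix a population $w$. Redefine $q(y)$ as the probability that the evolution from $y$ does not converge and visits $w$ infinitely often. This event is also unaffected by deleting $X_0$, so (1) holds. Again $q$ vanishes at populations containing an optimum. Conditioning on the time of the first visit to $w$ gives

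$$q(y)=\mathbb P[\text{$w$ is visited}\mid X_0=y]\;q(w)\le q(w).$$

So $q$ attains its maximum over the set of all populations. Call the maximizers worst. In the Lemma and Theorem 2, boundedness served only to provide a maximizer. Their proofs therefore apply unchanged and show that $q$ is identically $0$.

There are countably many $w$. Hence, almost surely, an evolution that does not converge visits each population only finitely often. Since there are finitely many populations of each length, it then satisfies $|X_n|\to\infty$. □

## SUMMARY

For bounded evolutions, the convergence theorem of EAH follows from considering the worst populations. The averaging identity (1) makes their successors worst, generosity and connectivity put an optimum into one of them, and conservative selection makes its failure probability zero. The same argument covers the version with a preserved individual $\sigma$, provided $\sigma$ is present initially. Without boundedness the theorem can fail, but up to an event of probability zero it fails only on runs whose population size tends to infinity.

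## LITERATURE

Aarts, E.H.L., Eiben, A.E. and van Hee, K.M. (1989), A General Theory of Genetic Algorithms, Computing Science Notes, Eindhoven University of Technology.

Doyle, P.G. and Snell, J.L. (1984), Random Walks and Electric Networks, Mathematical Association of America. Also arXiv:math/0001057.

Eiben, A.E., Aarts, E.H.L. and van Hee, K.M. (1991), Global Convergence of Genetic Algorithms: a Markov Chain Analysis, in Parallel Problem Solving from Nature, Lecture Notes in Computer Science 496, Springer.

Eremeev, A.V. (2015), Evolutionary Algorithms (in Russian), arXiv:1511.06987, Section 3.3.

Grinstead, C.M. and Snell, J.L. (1997), Introduction to Probability, 2nd edition, American Mathematical Society.

He, J., He, F. and Yao, X. (2013), A Unified Markov Chain Approach to Analysing Randomised Search Heuristics, arXiv:1312.2368.

Qian, C. (2026), Theory of Evolutionary Computation: What, Why, and Where To, arXiv:2612.44453.

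Rudolph, G. (1998), Finite Markov Chain Results in Evolutionary Computation: a Tour d'Horizon, Fundamenta Informaticae 35, 67–89.
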